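\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}

\newcommand{\C}{\mathcal C}
\newcommand{\Pat}{\mathcal P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\out}{\mathrm{out}}
\newcommand{\rest}{\mathit{rest}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPTIME}{\mathsf{EXPTIME}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\title{Sequential Plurality Voting with a Fixed Set of Candidates:\\
an Undecidability Result for Growing Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study Plurality elections in which the voters move one after another, each voter may abstain or support any candidate, ties are broken uniformly at random, and casting a vote is slightly costly. With two candidates, the subgame-perfect outcome is determined by majority. We show that, for a certain fixed (large) set of candidates, backward induction can simulate any Turing machine.
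Consider an electorate described by finitely many lists of voters, some of which are repeated $N$ times. It is undecidable whether a designated candidate wins for all large $N$, and it is $\EXPTIME$-complete to decide whether she wins for a given $N$ written in binary. Both results hold when just one repeated list contains voters of different types; if no repeated list does, the first question is decidable.
For explicitly given elections with $n$ voters and $m$ candidates, the same construction shows that determining the winner is $\Wone$-hard with respect to $m$ and that, under the Exponential Time Hypothesis, the exponent of the known $n^{O(m)}$ algorithm cannot be reduced to $o(m)$. As a by-product, this problem is $\PSPACE$-complete with no restriction on ballots.
\end{abstract}

\section{Background}
We work in the model of \citet{DE10}, as formulated by \citet{E26}, and begin by recalling it.

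\subsection{Basic Setup}
Let $\C$ be a set of $m$ candidates. We identify a voter $v$ with her utility function $U_v:\C\to\mathbb Q$. An {\em electorate} is a finite sequence of voters, written as a word $\pi=v_1\cdots v_n$; the same utility function may occur many times.

The voters move in this order. Each of them sees the earlier ballots and then casts a ballot from $\C\cup\{\bot\}$, where $\bot$ stands for abstention. No ballot is forbidden. The score $s(c)$ of a candidate $c$ is the number of ballots cast for her, and the {\em outcome} is the set $W$ of candidates with the highest score. One member of $W$ is then drawn uniformly at random, so the value of $W$ to $v$ is
\[
U_v(W)=\frac1{|W|}\sum_{c\in W}U_v(c).
\]
A voter who does not abstain also pays a cost $\varepsilon$. As in the earlier papers, we require that
\begin{equation}\label{eq:generic}
0<\varepsilon<|U_v(W)-U_v(W')|
\quad\text{for every voter $v$ and all distinct non-empty $W,W'\subseteq\C$.}
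\end{equation}

\subsection{Games and Equilibria}
An electorate defines a finite game of perfect information. A strategy profile is a {\em subgame-perfect Nash equilibrium (SPNE)} if it induces a Nash equilibrium after every history. By~\eqref{eq:generic}, all SPNE of a continuation game have the same outcome. This outcome depends only on the sequence $\pi$ of remaining voters and on the current score vector $s$, and we denote it by $\out(\pi,s)$. It is computed by backward induction: $\out(v\pi,s)$ is the set that $v$ likes best among $\out(\pi,s)$ and the sets $\out(\pi,s+e_c)$, $c\in\C$, where $e_c$ is a unit vector. The {\em outcome of $\pi$} is $\out(\pi,0)$, and its members are the {\em winners of $\pi$}.

A {\em block} is a run $v^K$ of identical voters. Induction on $K$ shows that a block acts as a single player:
\begin{equation}\label{eq:block}
\out(v^K\pi,s)\text{ is the best set for $v$ in }
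\Bigl\{\out(\pi,s+u): u\in\ZZ_{\ge0}^{\C},\ \textstyle\sum_c u(c)\le K\Bigr\}.
\end{equation}

The problem {\sc Plurality SPNE Winner} asks whether a designated candidate is a winner of an explicitly given electorate. \citet{DE10} solve it by dynamic programming over score vectors in time $O(n^{m+1}m^2\log u_{\max})$, where $u_{\max}$ is the largest of the (integer) utilities, and conjecture that it is $\PSPACE$-complete. \citet{XC10} give a similar algorithm for a model with compulsory voting and deterministic tie-breaking. The closest result to ours is due to \citet{E26}, who proves $\PSPACE$-completeness for the variant in which every voter is confined to a given prefix of her ranking. That reduction uses as many candidates as voters. Hardness results are also known for other sequential models, such as online manipulation \citep{HHR14} and sequential primaries \citep{CKP26}.

\subsection{Large Electorates}
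In the elections that motivate the model, such as roll calls and polls that span several time zones, the voters far outnumber the candidates. For two candidates this regime is well understood: \citet{DE10} show that the candidate preferred by a majority wins. This settles the outcome for entire families of electorates, such as $(vv')^Nv$, without running any algorithm. For three candidates, they show by examples that equilibria may behave counterintuitively. It is natural to ask whether, for every fixed number of candidates, the outcomes of large elections nevertheless admit an effective description.

To make the question precise, define a {\em pattern} to be a list of electorates $\Pat=(u_0,w_1,u_1,\dots,w_h,u_h)$, and for $N\ge0$ let
\[
\Pat(N)=u_0\,w_1^N\,u_1\cdots w_h^N\,u_h .
\]
We call $w_1,\dots,w_h$ the {\em repeated words}. A repeated word is {\em homogeneous} if it consists of copies of a single voter. We would like to know who wins $\Pat(N)$ when $N$ is large.

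%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}
Our Turing machines are deterministic and have one tape. They accept by halting in a designated state, with the head on its starting cell and that cell blank.

\begin{theorem}\label{thm:main}
There are a finite set of candidates $\C_0$, two candidates $f,d\in\C_0$, and a finite set of voters $V_0$ with the following property. Given a Turing machine and its input, one can compute in polynomial time a pattern $\Pat$ over $V_0$, in which all repeated words but one are homogeneous, such that for every $N\ge 0$ the outcome of $\Pat(N)$ is $\{f\}$ if the machine accepts within $N$ steps and $\{d\}$ otherwise. Consequently, for patterns over $V_0$:
\begin{itemize}
\item[(1)] given $\Pat$, it is undecidable whether $f$ is a winner of $\Pat(N)$ for all sufficiently large $N$;
\item[(2)] given $\Pat$ and $N$ in binary, it is $\EXPTIME$-complete to decide whether $f$ is a winner of $\Pat(N)$.
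\end{itemize}
\end{theorem}

Neither part depends on an unproved hypothesis. In particular, by the time hierarchy theorem, the problem in part~(2) has no polynomial-time algorithm. Our second theorem concerns explicit electorates. It shows that the dynamic program is optimal up to a constant factor in the exponent, assuming the Exponential Time Hypothesis (ETH).

\begin{theorem}\label{thm:param}
\textnormal{\textsc{Plurality SPNE Winner}} is $\Wone$-hard with respect to the number of candidates $m$. Unless ETH fails, it cannot be solved in time $F(m)\cdot|I|^{o(m)}$ for any computable function $F$, where $|I|$ is the size of the input. It is also $\PSPACE$-complete.
\end{theorem}

The last statement is the conjecture of \citet{DE10}; it is a special case of the same reduction. We start with two upper bounds. The second one shows that the non-homogeneous word in Theorem~\ref{thm:main} is necessary for undecidability.

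\begin{proposition}\label{prop:upper}
\textnormal{\textsc{Plurality SPNE Winner}} is in $\PSPACE$. Given a pattern $\Pat$ and $N$ in binary, the outcome of $\Pat(N)$ can be computed in exponential time.
\end{proposition}
\begin{proof}
Depth-first evaluation of $\out$ takes polynomial space, as in \citet[Proposition~1]{E26}. The electorate $\Pat(N)$ has at most exponentially many voters, so the dynamic program of \citet{DE10} runs on it in exponential time.
\end{proof}

\begin{proposition}\label{prop:periodic}
If all repeated words of $\Pat$ are homogeneous, then the outcome of $\Pat(N)$ is an ultimately periodic function of $N$, and a preperiod and a period can be computed from $\Pat$.
\end{proposition}
\begin{proof}
The electorate $\Pat(N)$ consists of a fixed number of blocks, each of length $1$ or $|w_i|\cdot N$. For every boundary between blocks and every $W\subseteq\C$, consider the set of pairs $(s,N)$ for which the continuation game has outcome $W$. We claim that this set is effectively definable in Presburger arithmetic. After the last block, it is defined by linear inequalities. At an earlier boundary, by~\eqref{eq:block}, it is defined by the formula ``some $u$ leads to $W$, and no $u$ leads to a set that the block prefers to $W$.'' Now take the first boundary and set $s=0$. By quantifier elimination, every Presburger-definable set of natural numbers is effectively ultimately periodic \citep[see][]{H18}.
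\end{proof}

For the lower bounds, we use an intermediate two-player game in which the moves are restricted. A {\em menu game} consists of the following data.
\begin{itemize}
\item A set $X$ of $M\ge2$ {\em options}, partitioned into non-empty {\em menus} $X_1,\dots,X_p$.
\item A {\em schedule} of $\ell$ moves, where $\ell\ge 2$ is even. Each move is a pair $(Q,j)\in\{\exists,\forall\}\times[p]$.
\item {\em Constraints} $(X_i,b_i)$ for $i=p+1,\dots,r$, where $\varnothing\ne X_i\subseteq X$ and $b_i\in\{0,\dots,2\ell\}$. These sets may overlap each other and the menus.
\end{itemize}
At a move $(Q,j)$, player $Q$ picks an option from $X_j$. Let $s(x)$ be the number of times $x$ is picked, and write $s(Y)=\sum_{x\in Y}s(x)$. Player $\exists$ wins if at the end $s(X_i)\le b_i$ for all $i>p$. For $j\le p$ we let $b_j$ be the number of moves that use menu $X_j$. The {\em width} of the game is $\sum_{i=1}^r|X_i|$.

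The main step is to turn a menu game into an election whose candidate set does not depend on the length of the game.

\begin{proposition}\label{prop:compile}
Given a menu game of width $w$, one can construct in polynomial time an election with at most $4w+2$ candidates that satisfies~\eqref{eq:generic} and whose outcome is $\{f\}$ if $\exists$ has a winning strategy and $\{d\}$ otherwise. Its electorate has the form
\[
v_0^{n_0}\ \sigma\ v_1^{n_1}\cdots v_h^{n_h},
\]
where $\sigma$ is obtained from the schedule by replacing each move $(Q,j)$ with a voter $v_{Q,j}$. The candidates and the voters $v_i$ and $v_{Q,j}$ depend only on $p$ and the sets $X_1,\dots,X_r$. When these are fixed, each $n_i$ is an affine function of $\ell,b_1,\dots,b_r$.
\end{proposition}

We prove this in Section~\ref{sec:compile}. In Section~\ref{sec:programs} we show that menu games of small width can execute long programs, and in Section~\ref{sec:together} we derive both theorems.

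Two ideas come from \citet{E26}: voters can act as quantifiers by liking or disliking a single candidate $f$, and late voters can discipline early ones. Menu games are relatives of robot games \citep{NPR16} and of heap and lattice games \citep{F12,LW13,GV20}, which are known to be computationally universal. From that literature we borrow the ideas of storing a control state in extra coordinates and of running a cellular automaton by backward induction. In those games, however, the reduction is free to choose the available moves. In an election, the moves and the rule that selects the winner are given, and only the voters can be chosen.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{From Menu Games to Elections}\label{sec:compile}
It is convenient to work first with a simpler rule. A {\em threshold game} has an {\em incumbent} $f$ and a linearly ordered set $H$ of {\em challengers}. A position is a vector $y\in\ZZ^H$, and the game starts from a given position $y^0$. The voters move in sequence, and each of them has a strict ranking of $H\cup\{f\}$. A ballot for a challenger $c$ raises $y(c)$ by one, a ballot for $f$ lowers all coordinates by one, and an abstention changes nothing. After the last ballot, the first challenger $c$ with $y(c)\ge0$ is elected; if there is none, $f$ is elected.

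Backward induction assigns a unique {\em winner} to every history of a threshold game, and blocks again act as single players. In Sections~\ref{sec:construction} and~\ref{sec:lemmas} we simulate a menu game by a threshold game. In Section~\ref{sec:embed} we simulate a threshold game by a Plurality election.

\subsection{Candidates, Voters, and Rankings}\label{sec:construction}
Fix a menu game, write $X=\{x_1,\dots,x_M\}$, and set $X_0=X$. There are three kinds of challengers: the options; the {\em targets} $t_1,\dots,t_r$; and, for $i=0,\dots,r$, a set $S_i=\{c_{i,x}:x\in X_i\}$ of {\em sentinels}. We call $c_{i,x}$ a sentinel of $x$. The order of $H$ is
\[
t_1,\dots,t_r,\quad x_1,\ \text{the sentinels of $x_1$},\quad\dots,\quad x_M,\ \text{the sentinels of $x_M$}.
\]
Note that $|H|=r+2M+w\le4w$. Let
\[
K=4M\ell,\qquad D=(M-1)\ell,\qquad Z=\ell+D+(r+1)K,\qquad J=(2M+4)Z+1 .
\]
The first $\ell$ voters are the {\em movers}, one for each move of the schedule. They are followed by blocks $A,B_0,B_1,\dots,B_{r+1}$, in this order. Table~\ref{tab:rankings} lists their sizes and rankings. Exactly $Z$ voters precede the last block $B_{r+1}$.

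\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Voters & Size & Ranking\\
\midrule
mover $(\exists,j)$ & $1$ & $t_j\succ f\succ\{t_{p+1},\dots,t_r\}\succ t_p\succ\dots\succ t_1\succ\rest$\\
mover $(\forall,j)$ & $1$ & $t_j\succ\{t_{p+1},\dots,t_r\}\succ f\succ t_p\succ\dots\succ t_1\succ\rest$\\
$A$ & $K$ & $S_0\succ t_1\succ\dots\succ t_r\succ f\succ\rest$\\
$B_0$ & $D$ & $t_1\succ\dots\succ t_r\succ f\succ\rest\succ S_0$\\
$B_i$, $i\in[r]$ & $K$ & $S_0\succ t_i\succ\dots\succ t_r\succ S_1\succ t_1\succ\dots\succ S_{i-1}\succ t_{i-1}\succ f\succ\rest$\\
$B_{r+1}$ & $J$ & $S_0\succ S_1\succ t_1\succ\dots\succ S_r\succ t_r\succ f\succ X$\\
\bottomrule
\end{tabular}
\caption{Rankings. A set stands for its members in a fixed order, and $\rest$ stands for all unlisted candidates. In the movers' rankings, $t_j$ is omitted from the run $t_p\succ\dots\succ t_1$.}
\label{tab:rankings}
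\end{table}

Here is the idea of the construction. The blocks audit the movers: they elect a sentinel from $S_0$ if some mover has not voted for an option, and otherwise they report the first $i$ with $s(X_i)>b_i$ by electing $t_i$. The difficulty is that $s(X_i)$ is a sum, whereas the voting rule inspects one candidate at a time.

The sum is computed as a cost. Target $t_i$ starts so far behind that she needs most of the ballots of $A,B_0,\dots,B_r$. However, the blocks after $B_i$ would rather elect a sentinel from $S_i$. The only way to put $c_{i,x}$ out of their reach is to raise the number of ballots for $x$ to a certain quota. The more ballots the movers have cast for options in $X_i$, the cheaper this is, and so the number of ballots left for $t_i$ is a constant plus $s(X_i)$. Only one target is pursued in any equilibrium play. Therefore the tests do not disturb each other, even when the sets $X_i$ overlap.

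To specify the starting position, define the {\em level} of a target or a sentinel by
\[
\lambda(t_i)=y(t_i)+J,\qquad \lambda(c_{i,x})=y(c_{i,x})-2\bigl(y(x)+1\bigr)+J .
\]
Ballots change the levels in the following ways, and in no others:
\begin{itemize}
\item a ballot for a target or a sentinel raises her level by $1$;
\item a ballot for an option $x$ lowers the level of every sentinel of $x$ by $2$;
\item a ballot for $f$ raises the level of every sentinel by $1$ and lowers the level of every target by $1$.
\end{itemize}
For $i\in[r]$, let the {\em quota} $q_{i,x}$ be $\ell+b_i$ for the first option $x$ in $X_i$, and $\ell$ for the other options in $X_i$. Then
\[
\ell\le q_{i,x}\le3\ell,\qquad \sum_{x\in X_i}q_{i,x}=\ell|X_i|+b_i\le K .
\]
We set $y^0(x_j)=jZ$ for $j\in[M]$, and choose the other coordinates of $y^0$ so that the initial levels are
\begin{equation}\label{eq:levels}
\begin{aligned}
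\lambda(c_{0,x})&=2\ell-1-(r+1)K,\\
\lambda(c_{i,x})&=2q_{i,x}-1-(r-i)K &&\text{for }i\in[r],\\
\lambda(t_i)&=\ell|X_i|-1-(Z-\ell) &&\text{for }i\in[r].
\end{aligned}
\end{equation}
These levels and $J$ are odd, while $Z$ is even. Hence all coordinates of $y^0$ are even, and the number of voters $Z+J$ is odd. Moreover, all initial levels are below $Z$, so $y^0(c)\le-3Z$ for every target or sentinel $c$.

\subsection{Key Lemmas}\label{sec:lemmas}
We analyze the game from the end. The first lemma explains the definition of the levels.

\begin{lemma}\label{lem:last}
After any $Z$ ballots, the winner is the favorite of $B_{r+1}$ among the targets and sentinels with non-negative level. If there are none, the winner is $f$.
\end{lemma}
\begin{proof}
After $Z$ ballots we have $0\le y(x_1)\le\dots\le y(x_M)<J$, and $y(c)<0$ for every target or sentinel $c$. The block can elect $f$ by casting all its ballots for $f$, so it never elects an option. It can elect $t_i$ if and only if $-y(t_i)\le J$, i.e., $\lambda(t_i)\ge0$.

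Now let $c=c_{i,x}$. Since $x$ precedes $c$, electing $c$ requires at least $y(x)+1$ ballots for $f$, and therefore at least $y(x)+1-y(c)$ ballots for $c$. These ballots also suffice, since they leave every challenger before $c$ with a negative coordinate. Thus the block can elect $c$ if and only if $2(y(x)+1)-y(c)\le J$, i.e., $\lambda(c)\ge0$. Finally, the block ranks all targets and sentinels above $f$.
\end{proof}

After $z\le Z$ ballots, we call a target or sentinel $c$ {\em dead} if $\lambda(c)+Z-z<0$. No ballot raises a level by more than one. Hence a dead candidate stays dead, and by Lemma~\ref{lem:last} she is not the winner. Note that at the turn of $B_{i+1}$, i.e., just before its first ballot, we have $Z-z=(r-i)K$.

The second lemma shows that the sentinels are a credible threat.

\begin{lemma}\label{lem:sentinel}
Let $0\le i\le r$, and suppose that some $c\in S_i$ is not dead at the turn of $B_{i+1}$. If $i=0$, then the winner at this point belongs to $S_0$. If $i\ge1$, then the winner at this point is not $t_i$.
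\end{lemma}
\begin{proof}
For $j>i$, let $Y_j=S_0$ if $i=0$, and otherwise let $Y_j$ be the set of candidates that $B_j$ ranks above $t_i$. In both cases $Y_j$ is a prefix of the ranking of $B_j$, and Table~\ref{tab:rankings} shows that
\[
c\in Y_{r+1}\subseteq Y_r\subseteq\dots\subseteq Y_{i+1}.
\]
Consider the play in which $B_{i+1},\dots,B_r$ cast all their ballots for $c$. It leads to $\lambda(c)\ge0$, so by Lemma~\ref{lem:last} the winner at the turn of $B_{r+1}$ is in $Y_{r+1}$. We now go backward along this play. If the winner at the turn of $B_{j+1}$ is in $Y_{j+1}$, then $B_j$ can secure a member of $Y_j$, and hence the winner at its turn is in $Y_j$. Taking $j=i+1$ gives the claim.
\end{proof}

We can now show that the blocks carry out the audit.

\begin{lemma}\label{lem:audit}
Fix the ballots of all movers, and let $s(x)$ be the number of these ballots cast for $x\in X$.
\begin{itemize}
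\item[(1)] If some mover has not voted for an option, then the winner belongs to $S_0$.
\item[(2)] Otherwise, the winner is $t_i$ for the smallest $i\in[r]$ with $s(X_i)>b_i$, or $f$ if there is no such $i$.
\end{itemize}
\end{lemma}
\begin{proof}
In case~(1) we have $s(X)\le\ell-1$. Let $A$ cast all its ballots for $f$. Then, by~\eqref{eq:levels},
\[
\lambda(c_{0,x})+rK\ge2(\ell-s(x))-1\qquad\text{for all }x\in X.
\]
To make $c_{0,x}$ dead at the turn of $B_1$, block $B_0$ has to cast at least $\ell-s(x)$ ballots for $x$. Doing so for every $x$ takes at least $M\ell-s(X)>D$ ballots. Thus, by Lemma~\ref{lem:sentinel}, the winner is in $S_0$ whatever $B_0$ does. As $A$ ranks $S_0$ first, claim~(1) follows.

In case~(2) we have $s(X)=\ell$. We establish four facts.

\smallskip\noindent
{\em (a) The winner is not in $S_0$.}
Whatever $A$ does, afterwards $\lambda(c_{0,x})+rK\le2(\ell-s(x))-1$ for all $x\in X$. Block $B_0$ can cast $\ell-s(x)$ ballots for each $x$, which is $D$ ballots in total. This makes all members of $S_0$ dead. As $B_0$ ranks $S_0$ last, the winner is not in $S_0$.

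\smallskip\noindent
{\em (b) If the winner is $t_i$, then $s(X_i)>b_i$.}
Consider an equilibrium play. By Lemma~\ref{lem:sentinel}, all members of $S_i$ are dead at the turn of $B_{i+1}$. Only ballots for $x$ lower the level of $c_{i,x}$, so by~\eqref{eq:levels} every $x\in X_i$ has received at least $q_{i,x}$ ballots by then. Hence, of the $Z-\ell$ ballots of $A,B_0,\dots,B_r$, at least $\ell|X_i|+b_i-s(X_i)$ are cast for options. By~\eqref{eq:levels}, at the turn of $B_{r+1}$ we therefore have
\begin{equation}\label{eq:target}
\lambda(t_i)\le s(X_i)-b_i-1 .
\end{equation}
By Lemma~\ref{lem:last}, the left-hand side is non-negative.

\smallskip\noindent
{\em (c) If $s(X_i)>b_i$, then $A$ can secure $t_i$.}
Consider the play in which $B_i$ casts $q_{i,x}-s(x)$ ballots for each $x\in X_i$, and all other ballots of $A,B_0,\dots,B_r$ go to $t_i$. This is feasible, since these numbers are non-negative and add up to at most $K$. In this play, \eqref{eq:target} holds with equality, so $\lambda(t_i)\ge0$ at the turn of $B_{r+1}$. No other level ever rises.

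Once $A$ has voted, we have $Z-z=D+rK$. At this point the members of $S_0$ are dead, because $2\ell-1+D<K$. All targets other than $t_i$ are dead as well, because $M\ell-1<K$. At the turn of $B_{i+1}$, the members of $S_i$ are dead because the quotas have been met, and the members of $S_1,\dots,S_{i-1}$ are dead because $6\ell-1<K$.

By Table~\ref{tab:rankings}, it follows that at the turn of each block $B_j$, $0\le j\le r+1$, every candidate that $B_j$ ranks above $t_i$ is dead. So the winner at the turn of $B_{r+1}$ is $t_i$. Going backward along the play, each block $B_j$ can secure $t_i$ and cannot do better. Hence the winner at the turn of $B_0$ is $t_i$.

\smallskip\noindent
{\em (d) Block $A$ can secure $f$.}
Consider the play in which $A$ casts $3\ell$ ballots for each option and all other voters in $A,B_0,\dots,B_r$ abstain. As in~(c), the members of $S_0$ and all targets are dead once $A$ has voted. All quotas have been met, so for each $j\in[r]$ the members of $S_j$ are dead at the turn of $B_{j+1}$. Thus, at the turn of each block $B_j$, every candidate that it ranks above $f$ is dead. The same backward argument shows that the winner at the turn of $B_0$ is $f$.

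\smallskip
By (a) and (d), the winner is a target or $f$. Since $A$ ranks $t_1\succ\dots\succ t_r\succ f$, claim~(2) now follows from (b) and~(c).
\end{proof}

The audit sees only the totals, so it cannot tell who cast which ballot. In particular, two movers could exchange their menus without being detected. The next lemma shows that the second of them would never agree to complete the exchange.

\begin{lemma}\label{lem:movers}
The winner of the threshold game belongs to $G=\{f,t_{p+1},\dots,t_r\}$. It is $f$ if and only if $\exists$ has a winning strategy in the menu game.
\end{lemma}
\begin{proof}
If a mover does not vote for an option, then by Lemma~\ref{lem:audit} the winner is in $S_0$, which all movers rank below $f$ and below all targets. So consider a history in which only movers have voted, and all of them have voted for options. For $j\in[p]$, let $\eta_j$ be the number of ballots cast for members of $X_j$ minus the number of past moves with menu $X_j$. Note that $\sum_j\eta_j=0$. We prove the following by backward induction:
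\begin{quote}
if $\eta=0$, the winner is in $G$; otherwise, it is $t_i$ for the smallest $i$ with $\eta_i>0$.
\end{quote}
After the last mover we have $\eta_j=s(X_j)-b_j$, and the statement follows from Lemma~\ref{lem:audit}.

Now suppose that the next mover has menu $X_j$. If she votes within $X_j$, then $\eta$ does not change. If she deviates to another menu $X_{j'}$, then $\eta$ becomes $\eta+e_{j'}-e_j$.

If $\eta=0$, the deviation elects $t_{j'}$, which she ranks below all members of $G$. Hence she votes within $X_j$, and the winner is in $G$.

If $\eta\neq0$, let $i$ be the smallest index with $\eta_i>0$. Voting within $X_j$ elects $t_i$. If $i=j$, this is her favorite candidate. If $i\ne j$, coordinate $i$ remains positive after a deviation, so the deviation elects some $t_{i'}$ with $i'\le i$. We have $i'\neq j$, because $j<i$ implies $\eta_j-1<0$. By Table~\ref{tab:rankings}, she does not prefer $t_{i'}$ to $t_i$. In both cases the winner is $t_i$, which completes the induction.

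The game starts with $\eta=0$, and we have seen that in such histories every mover strictly prefers to vote within her menu. When all of them do so, by Lemma~\ref{lem:audit} the winner is $f$ if all constraints hold, and another member of $G$ otherwise. Within $G$, the $\exists$-movers rank $f$ first and the $\forall$-movers rank $f$ last. Thus backward induction over the movers coincides with backward induction in the menu game.
\end{proof}

\subsection{Back to Plurality}\label{sec:embed}
It remains to realize a threshold game, including its starting position, as a Plurality election that starts from zero scores. Consider a threshold game with an odd number $n$ of voters in which all coordinates of $y^0$ are even. Let $d$ be its first challenger.

We add one more candidate $g$, so that $\C=H\cup\{f,g\}$ and $m=|H|+2$. Set
\[
\mu(c)=y^0(c)\ \text{ for }c\in H,\qquad \mu(g)=-(n+1),\qquad T=\sum_{c\ne f}|\mu(c)|,\qquad L=n+2T+1 .
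\]
The electorate consists of $L$ {\em openers}, the $n$ voters of the threshold game, $L$ {\em closers}, and $T$ {\em tuners}, in this order. The openers are meant to give $f$ a lead of $L$ votes, which the closers can offset for only one challenger. The tuners shift the thresholds by $y^0$, and candidate $g$ ensures that the openers have no ballots to spare.

Each opener has $U(f)=1$, $U(d)=0$, and $U(c)=-2$ for all other $c$. Thus her three best outcomes are $\{f\}$, $\{f,d\}$ and $\{d\}$, in this order.

Every other voter has a ranking of $H\cup\{f\}$ and is either a {\em friend} or a {\em foe} of $g$. She assigns utility $0$ to $f$, utility $3^i$ to the challenger ranked $i$ places above $f$, and utility $-3^i$ to the challenger ranked $i$ places below $f$. Her utility for $g$ is $2m\cdot3^m$ if she is a friend and $-2m\cdot3^m$ if she is a foe. So a friend prefers every outcome that contains $g$ to every outcome that does not, and a foe has the opposite preference.

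The voters of the threshold game keep their rankings. The closers rank the challengers in the order of $H$, followed by $f$. Both groups are friends of $g$.

For each $c\neq f$ there is a group of $|\mu(c)|$ tuners. They all prefer $c$ to $f$ if $\mu(c)>0$, and $f$ to $c$ if $\mu(c)<0$. The group is split into two blocks of equal size: one prefers every candidate in $\C\setminus\{c,f\}$ to $f$, and the other prefers $f$ to all of these candidates. Consequently, for every $c\ne f$, the majority margin of $c$ over $f$ among all tuners is $\mu(c)$.

To satisfy~\eqref{eq:generic}, number the candidates $c_1,\dots,c_m$, replace each utility $U(c_i)$ with $(m+1)^{m+1}U(c_i)+(m+1)^i$, and set $\varepsilon=1/(2m^2)$. Indeed, for $W\ne W'$ we have $|W||W'|\,(U(W)-U(W'))=\sum_i a_iU(c_i)$, where the $a_i$ are integers in $[-m,m]$, not all zero. The sum $\sum_i a_i(m+1)^i$ is non-zero and smaller than $(m+1)^{m+1}$ in absolute value. Hence the new utilities preserve all strict preferences and separate any two outcomes by at least $1/m^2$. The argument below uses only strict preferences under the original utilities.

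\begin{lemma}\label{lem:embed}
Suppose that the winner of the threshold game is not $d$. Then the outcome of this election is $\{f\}$ if the winner of the threshold game is $f$, and $\{d\}$ otherwise.
\end{lemma}
\begin{proof}
We use two observations about histories in which all openers have voted.
\begin{itemize}
\item[(i)] Let $\nu$ be the number of remaining friends minus the number of remaining foes. Then $g$ belongs to the outcome if and only if $s(g)-\max_{c\ne g}s(c)+\nu\ge0$.
\item[(ii)] Suppose that no candidate other than $c$ and $f$ can finish with the highest score, and let $\nu$ be the margin of $c$ over $f$ among the remaining voters. Then the outcome is $\{c\}$, $\{c,f\}$ or $\{f\}$ according as $s(c)-s(f)+\nu$ is positive, zero or negative.
\end{itemize}
Both follow by backward induction: a ballot changes the relevant difference of scores by at most one, and each voter can change it by one in the direction she prefers. We now distinguish three cases, according to the openers' ballots.

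\smallskip\noindent
{\em Case 1: no candidate other than $g$ receives all $L$ ballots.}
In~(i) we have $\nu=n+L+\mu(g)=L-1$, so the outcome contains $g$.

\smallskip\noindent
{\em Case 2: all openers vote for a challenger $c$.}
At the closers' turn, $c$ has at least $L$ votes and every other candidate has at most $n$. Since $n-L+(L+\mu(g))<0$, by~(i) the outcome does not contain $g$. Since $n+T<L$, the closers can secure $\{c\}$ by voting for $c$. If $c=d$, this is their best outcome without $g$, so the outcome is $\{d\}$. If $c\ne d$, the outcome is not $\{f\}$, because the closers prefer $\{c\}$. It is not $\{f,d\}$ either, because only $n+L+T<2L$ ballots are cast after the openers.

\smallskip\noindent
{\em Case 3: all openers vote for $f$.}
For $c\ne f$, let $y(c)=s(c)-s(f)+L+\mu(c)$. On $H$, this vector starts at $y^0$ and changes exactly as in the threshold game, with a ballot for $g$ acting as an abstention. Consider its value at the closers' turn, and note that $y(g)\le n+\mu(g)<0$.

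After the closers have voted, $f$ has at least $L$ votes, and all other candidates together have at most $n+L<2(L-T)$. So at most one of them can still catch up with $f$. By~(ii), the outcome is $\{f\}$, or it is $\{c\}$ or $\{c,f\}$ for some $c$. The latter requires $y(c)\ge0$ at the closers' turn. Conversely, if $y(c)\ge0$, the closers obtain $\{c\}$ or $\{c,f\}$ by casting all their ballots for $c$.

Let us say that the outcomes $\{c\}$ and $\{c,f\}$ {\em represent} the challenger $c$, and that $\{f\}$ represents $f$. Since $3^i/2>3^{i-1}$, every voter other than an opener compares outcomes that represent different candidates according to her ranking. Hence the outcome at the closers' turn represents the first challenger with $y(c)\ge0$, or $f$ if there is none. By backward induction over the preceding $n$ voters, the outcome in Case~3 represents the winner of the threshold game. In particular, it is not $\{f,d\}$.

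\smallskip
To summarize, the openers can always obtain $\{d\}$, they can never obtain $\{f,d\}$, and they can obtain $\{f\}$ if and only if $f$ wins the threshold game. The lemma follows from~\eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compile}]
The threshold game of Section~\ref{sec:construction} has the required parities. Its first challenger $d=t_1$ is not in $G$, so Lemmas~\ref{lem:movers} and~\ref{lem:embed} give the claimed outcome. There are $|H|+2\le4w+2$ candidates, the number of voters is polynomial in $w$ and $\ell$, and each utility has $O(m\log m)$ bits.

Fix $p$ and the sets $X_i$. Then $K$, $D$, $J$ and all numbers $\mu(c)$ are affine functions of $\ell,b_1,\dots,b_r$. The sign of $\mu(c)$ does not depend on these parameters: it is positive for the options and negative otherwise. Hence the utility functions do not depend on them either, and all block sizes are affine functions of them.
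\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{From Programs to Menu Games}\label{sec:programs}
A {\em set program of dimension $k$} has four registers $R_1,\dots,R_4$. Each of them holds a subset of $\ZZ^k$, initially $\{0\}$. The program is a non-empty sequence of instructions of the forms
\[
R_i\leftarrow R_j+a,\qquad R_i\leftarrow R_i\cup(R_j+a),\qquad R_i\leftarrow R_i\cap(R_j+a),
\]
where $i,j\in[4]$ may coincide and $a\in\{0,\pm e_1,\dots,\pm e_k\}$. It {\em accepts} if $0\in R_1$ at the end.

\begin{proposition}\label{prop:programs}
Given a set program $I_1\cdots I_h$ of dimension $k$, one can construct in time polynomial in $h$ and $k$ a menu game of width $O(k)$ in which $\exists$ has a winning strategy if and only if the program accepts. The menus and the sets $X_i$ depend only on $k$. The schedule consists of two moves for each $t=h,h-1,\dots,1$, which depend only on $I_t$ and $t\bmod2$. For a fixed parity of $h$, the numbers $\ell,b_1,\dots,b_r$ are affine functions of $b_1,\dots,b_p$.
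\end{proposition}
\begin{proof}
For every instruction $I$ and every register $i$, the content of that register after $I$ can be written as
\begin{equation}\label{eq:normal}
\bigcap_{\beta\in\{0,1\}}\ \bigcup_{(j,a)\in\Delta_I(i,\beta)}(R_j+a),
\end{equation}
where each $\Delta_I(i,\beta)$ consists of one or two pairs, and each vector $a$ is either $0$ or the vector named in $I$. (For a register that $I$ does not change, both sets are $\{(i,0)\}$.) Player $\exists$ will defend a claim of the form $z\in R_i$ while the program is traced backward: $\forall$ chooses $\beta$, and $\exists$ chooses $(j,a)$. The menus cannot depend on the history, so we have to make sure that $\exists$ loses if her move does not match the current claim.

Player $\forall$ has a single menu $\{0,1\}$. Player $\exists$ has a separate menu $X_{I,\theta}$ for each of the $O(k)$ possible instructions $I$ and each $\theta\in\{0,1\}$. Its options are labeled by the tuples $(i,\gamma,\beta,j,a)$ with $i\in[4]$, $\gamma,\beta\in\{0,1\}$ and $(j,a)\in\Delta_I(i,\beta)$. The game is played in rounds $t=h,\dots,1$. In round $t$, player $\forall$ picks a bit, and then $\exists$ picks an option from $X_{I_t,\,t\bmod2}$.

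We record the play in a {\em state} $(z,\tau,\rho^0,\rho^1)$, where $z\in\ZZ^k$, $\tau\in\ZZ$ and $\rho^0,\rho^1\in\ZZ^{[4]\times\{0,1\}}$. Initially $\rho^{h\bmod2}=e_{1,0}$ and all other components are zero. When $\forall$ picks a bit, it is added to $\tau$. When $\exists$ picks $(i,\gamma,\beta,j,a)$ from $X_{I,\theta}$, we set
\[
z\leftarrow z-a,\qquad \tau\leftarrow\tau-\beta,\qquad \rho^\theta\leftarrow\rho^\theta-e_{i,\gamma},\qquad \rho^{1-\theta}\leftarrow\rho^{1-\theta}+e_{j,\beta}.
\]
Player $\exists$ wins if at the end $z=0$, $\tau=0$ and $\rho^0,\rho^1\ge0$. Let $R_i^t$ denote the content of register $i$ after $t$ instructions.

\begin{claim}\label{clm:state}
Consider any history with $t$ rounds left, and let $\theta=t\bmod2$. Then $\exists$ can force a win if and only if $\tau=0$, $\rho^{1-\theta}=0$, and for some $i,\gamma$ we have $\rho^\theta=e_{i,\gamma}$ and $z\in R_i^t$.
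\end{claim}
\begin{proof}
In every such history the entries of $\rho^\theta$ add up to $1$ and those of $\rho^{1-\theta}$ add up to $0$. Since $R_i^0=\{0\}$, this gives the claim for $t=0$. Let $t\ge1$, and assume the claim for $t-1$.

Suppose that the conditions hold and $\forall$ picks $\beta$. By~\eqref{eq:normal}, there is a pair $(j,a)\in\Delta_{I_t}(i,\beta)$ with $z-a\in R_j^{t-1}$. By the inductive hypothesis, $(i,\gamma,\beta,j,a)$ is a winning reply.

Conversely, suppose that $\exists$ has a winning reply to each of the two bits. After a winning reply we have $\tau=0$. The reply to $0$ thus shows that initially $\tau\in\{0,1\}$, and the reply to $1$ shows that $\tau\in\{-1,0\}$. Hence $\tau=0$, and the reply to $\beta$ has third entry $\beta$. A winning reply also turns $\rho^\theta$ into $0$. So both replies begin with the same pair $(i,\gamma)$, and $\rho^\theta=e_{i,\gamma}$.

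Write the reply to $\beta$ as $(i,\gamma,\beta,j_\beta,a_\beta)$. Then $\rho^{1-\theta}+e_{j_\beta,\beta}\ge0$ for both $\beta$. These two unit vectors are different, so $\rho^{1-\theta}\ge0$, and therefore $\rho^{1-\theta}=0$. The inductive hypothesis now gives $z-a_\beta\in R^{t-1}_{j_\beta}$ for both $\beta$. By~\eqref{eq:normal}, this means that $z\in R_i^t$.
\end{proof}

For $t=h$, Claim~\ref{clm:state} says that $\exists$ can force a win if and only if the program accepts.

It remains to express the winning condition by constraints. It consists of $2k+18$ inequalities of the form $\sum_x\kappa_xs(x)\le b$, with $\kappa_x\in\{-1,0,1\}$ and $b\in\{0,1\}$. The coefficients depend only on $k$, and $b$ depends only on the parity of $h$. In none of these inequalities does a single menu contain both a coefficient $1$ and a coefficient $-1$. For each menu $X_j$ that contains a coefficient $-1$, we add the identity $s(X_j)=b_j$. This yields an equivalent inequality $s(X_i)\le b_i$ with $0\le b_i\le\ell+1$, which we discard if $X_i$ is empty.

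There are $O(k)$ menus, each of bounded size. Each of the $18$ inequalities for $\tau,\rho^0,\rho^1$ involves $O(k)$ options. Each of the $2k$ inequalities for $z$ involves only the boundedly many menus whose instruction shifts along the corresponding coordinate. Hence the width is $O(k)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Putting It All Together}\label{sec:together}
Propositions~\ref{prop:compile} and~\ref{prop:programs} turn a set program of dimension $k$, in polynomial time, into an election with $O(k)$ candidates. Its outcome is $\{f\}$ if the program accepts and $\{d\}$ otherwise. The candidates and the finite set of possible voters depend only on $k$. It remains to write the programs. We freely shift registers by integer vectors, which takes a sequence of unit shifts.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\C_0$ and $V_0$ be the candidates and the voters for $k=1$. Fix a machine and its input. As usual, we describe a configuration by giving each cell a symbol that records its letter and, if the head is there, the state. The next symbol of a cell is a function $\delta$ of the current symbols of this cell and its two neighbors, and a halting configuration is repeated forever. The head and the input start at cell $0$. The machine accepts within $N$ steps if and only if cell $0$ holds a particular symbol $a^*$ at time $N$.

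Let $\nu$ be the length of the input plus two. At time $t$ we keep the cells $i$ with $|i|\le\nu+t$, and we replace the blanks in the two outermost cells with new symbols $\triangleleft$ and $\triangleright$. The head is always at distance at least two from these markers. Hence the row at time $t+1$ is generated from the row at time $t$ by the following rules.
\begin{itemize}
\item If cells $i-1,i,i+1$ hold $a,a',a''$ and $a'$ is not a marker, then cell $i$ gets $\delta(a,a',a'')$, where markers are read as blanks.
\item If cell $i$ holds a marker, then cell $i$ gets a blank.
\item If cell $i$ holds $\triangleleft$, then cell $i-1$ gets $\triangleleft$. If it holds $\triangleright$, then cell $i+1$ gets $\triangleright$.
\end{itemize}
Number all symbols $0,\dots,P-1$. We represent time $t$ by
\begin{equation}\label{eq:row}
R_1=\{Pi+a: |i|\le\nu+t,\ \text{cell $i$ holds $a$}\},\qquad R_4=\{Pi:|i|\le\nu+t\}.
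\end{equation}
To {\em extend} $R_4$ means to replace it with $R_4\cup(R_4+P)\cup(R_4-P)$; this can be done using $R_3$ as scratch space.

The first program $\Pi_0$ establishes~\eqref{eq:row} for $t=0$. It builds $R_1$ as a union of shifted copies of $R_4=\{0\}$, and then extends $R_4$ a total of $\nu$ times.

The second program $\Pi_1$ advances~\eqref{eq:row} by one step. There are $O(P^3)$ rules, each of the form ``if cell $i+j$ holds $a_j$ for all $j\in E$, then cell $i+j'$ gets $a'$,'' with $E=\{0\}$ or $E=\{-1,0,1\}$. The contribution of such a rule to the next row is
\[
\Bigl(R_4\cap\bigcap_{j\in E}(R_1-Pj-a_j)\Bigr)+Pj'+a' .
\]
The program computes this set in $R_3$, shifting $R_1$ back and forth, and collects the union of all contributions in $R_2$. It then copies $R_2$ to $R_1$ and extends $R_4$. By appending $R_1\leftarrow R_1+0$ if necessary, we make the length of $\Pi_1$ even.

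The third program $\Pi_2$ shifts $R_1$ by $-a^*$. All three programs have polynomial length, and $\Pi_0\Pi_1^N\Pi_2$ accepts if and only if the machine accepts within $N$ steps.

Now apply Propositions~\ref{prop:programs} and~\ref{prop:compile} to $\Pi_0\Pi_1^N\Pi_2$. As $\Pi_1$ has even length, the movers form a word $uw^Nu'$, where $u,w,u'$ do not depend on $N$. All other voters form a fixed sequence of blocks whose sizes are affine functions of $N$. Each size is a non-negative integer for all $N\ge0$, so it equals $\alpha N+\alpha'$ for some non-negative integers $\alpha,\alpha'$. Thus the block can be written as $(v^\alpha)^Nv^{\alpha'}$. The numbers $\alpha,\alpha'$ are polynomially bounded, and can be found by running the construction for $N=0$ and $N=1$. This gives the required pattern $\Pat$.

Candidate $f$ is a winner of $\Pat(N)$ for all sufficiently large $N$ if and only if the machine accepts. This proves part~(1). For part~(2), take any language in $\EXPTIME$ and a machine that decides it within $2^{q(|x|)}$ steps on input $x$, where $q$ is a polynomial. Mapping $x$ to the corresponding pattern together with $N=2^{q(|x|)}$ is a polynomial-time reduction. Membership in $\EXPTIME$ was shown in Proposition~\ref{prop:upper}.
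\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Consider a sentence $Q_1z_1\cdots Q_kz_k\,\Psi$ whose variables range over $\{0,\dots,\nu-1\}$. Suppose that $\Psi$ is a non-empty conjunction of non-empty disjunctions of {\em atoms}, where an atom prescribes the values of one or two variables. We evaluate this sentence by a set program of dimension $k$ and length $O(k\nu|\Psi|)$.

We keep $R_4=\{0\}$ throughout. To compute the set of tuples that satisfy an atom, we copy $R_4$ to $R_3$ and shift it by the prescribed values. Then, for every other variable $z_i$, we repeat the instruction $R_3\leftarrow R_3\cup(R_3+e_i)$ a total of $\nu-1$ times. Collecting unions in $R_2$ and intersections in $R_1$, we obtain in $R_1$ the set of tuples that satisfy $\Psi$. Next, for $i=k,\dots,1$, we repeat $\nu-1$ times the instruction
\[
R_1\leftarrow R_1\cup(R_1-e_i)\quad\text{if }Q_i=\exists,\qquad
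R_1\leftarrow R_1\cap(R_1-e_i)\quad\text{if }Q_i=\forall .
\]
After these repetitions, $z\in R_1$ if and only if $z+je_i$ previously belonged to $R_1$ for some (respectively, for all) $j\in\{0,\dots,\nu-1\}$. So the program accepts if and only if the sentence is true. Therefore, in time polynomial in $k$, $\nu$ and $|\Psi|$, we obtain an election with $m=O(k)$ candidates in which $f$ is a winner if and only if the sentence is true.

A simple graph on $\{0,\dots,\nu-1\}$ with at least one edge has a clique of size $k\ge2$ if and only if
\[
\exists z_1\cdots\exists z_k\ \bigwedge_{i<j}\ \bigvee_{(a,b)\text{ adjacent}}(z_i=a\wedge z_j=b).
\]
The problem {\sc Clique} is $\Wone$-hard with respect to $k$ \citep{DF95}, and under ETH it cannot be solved in time $F(k)\cdot\nu^{o(k)}$ for any computable $F$ \citep{CHKX06}. Our reduction takes polynomial time and has $m=O(k)$, so both lower bounds carry over.

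For $\nu=2$, our sentences include all quantified Boolean formulas in conjunctive normal form, whose truth is $\PSPACE$-hard to decide \citep{SM73}. Membership in $\PSPACE$ was shown in Proposition~\ref{prop:upper}.
\end{proof}

\begin{remark}
The lower bounds do not rely on abstention or on random tie-breaking. Only Lemma~\ref{lem:embed} refers to the voting rule. If voting is compulsory, the voters of the threshold game can vote for $g$ instead of abstaining, and the proof asks no other voter to abstain. If ties are broken in a fixed order with $g$ first and $f$ last, then an outcome that contains $g$ becomes $\{g\}$, the outcome $\{c,f\}$ becomes $\{c\}$, and the proof is otherwise unchanged. Thus the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:param} also hold for Plurality in the model of \citet{XC10}.
\end{remark}

The set $\C_0$ produced by our proof is large, and we have not tried to minimize it. In particular, our results say nothing about three candidates, and it would be interesting to find the smallest number of candidates for which the question in Theorem~\ref{thm:main}(1) is undecidable. Our patterns also need homogeneous blocks that grow with $N$. We do not know whether the question remains undecidable for purely periodic electorates $w^N$.

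\end{document}
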